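\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\TV}{TV}

\title{A Short Proof That Learnable Distribution Classes\\ Are Privately Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal~\cite{AABKLMS26} recently proved Ashtiani's conjecture that learnability in total variation distance implies learnability under $(\eps,\delta)$-differential privacy. We give a short, elementary proof of their theorem on every standard Borel domain. Our algorithm sorts finitely many densities pointwise and draws one sample from a geometrically weighted sum of the sorted densities. The proof needs no correlated sampling, no boosting stage, and no prior theorem about privacy. It also improves the factor $\log(4/\delta)\log(4/\beta)$ in the sample complexity to $\log(4/(\beta\delta))$, where $\beta$ is the failure probability.
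\end{abstract}

\section{Introduction}

Given independent samples from an unknown member $p$ of a class $\Q$, a \emph{distribution learner} must produce a distribution near $p$ in total variation distance~\cite{KMRRSS94,DL01}. When the samples are sensitive, one also wants the learner to satisfy differential privacy (DP)~\cite{DMNS06}. Does this requirement put any learnable class out of reach?

Private learners have been designed for particular classes, such as Gaussians~\cite{KV18,KLSU19}, and for classes that meet various structural conditions~\cite{BKSW19,AL22,AAL25}. In 2022, Ashtiani proposed that no such condition is needed (see~\cite{BKMS24,AABKLMS26}).

\begin{conjecture}[Ashtiani's Conjecture]
If a class of distributions can be learned in total variation distance, then it can be learned by an $(\eps,\delta)$-DP algorithm.
\end{conjecture}

Learning here means learning to every positive error. The version with a single fixed error is false~\cite{BKMS24}, as is the analogue for binary classification~\cite{ALMM19}.

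Afzali et al.~\cite{AABKLMS26} proved the conjecture with an explicit sample bound, and theirs is the only earlier proof we know of. They start from the Poisson coupling of Angel and Spinka~\cite{AS19}, prove that it is consistent across finite tuples of distributions, and use Kolmogorov's extension theorem to couple all distributions at once. Combined with a private mode mechanism, this gives a private sampler. The sampler gives a private learner, whose confidence is then boosted. We replace this sequence of constructions by one explicit formula for the output distribution.

\subsection{Results}

Throughout, $\X$ is a standard Borel space, $\Delta(\X)$ is the set of probability measures on it, and $\TV(p,q)=\sup_B|p(B)-q(B)|$, where $B$ ranges over measurable sets. The class $\Q\subseteq\Delta(\X)$ is arbitrary. In particular, it need not have a common dominating measure.

\begin{definition}[Distribution learning]\label{def:learn}
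A possibly randomized algorithm $L:\X^*\to\Delta(\X)$ \textbf{learns} $\Q$ with \textbf{sample complexity} $m:(0,1)^2\to\{1,2,\dots\}$ if
\[
\Pr_{S\sim p^n}[\TV(L(S),p)\ge\alpha]\le\beta
\qquad\text{whenever } p\in\Q,\ \alpha,\beta\in(0,1),\ n\ge m(\alpha,\beta).
\]
\end{definition}

\begin{theorem}[Private learning; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
If $\Q$ can be learned with sample complexity $m$, then for all $\alpha,\beta,\eps,\delta\in(0,1)$ it can be learned to error $\alpha$, with failure probability $\beta$, by an $(\eps,\delta)$-DP algorithm with sample size
\[
n=O\left(m\left(\frac{1}{512\,m(\alpha/3,1/32)},\frac1{16}\right)\frac1\eps\log\frac{4}{\beta\delta}\right).
\]
\end{theorem}

The main theorem of~\cite{AABKLMS26} is the same statement with $\log\frac4\delta\log\frac4\beta$ in place of $\log\frac4{\beta\delta}$. It follows from Theorem~\ref{thm:informal}, since $\ln\frac4{\beta\delta}\le2\ln\frac4\delta\ln\frac4\beta$.

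Our proof does not pass through a private sampler. Their sampling theorem nevertheless follows from the same mechanism in a few lines, which we give in Appendix~\ref{app:sampler}. We do not treat their separate result on agnostic learning.

\subsection{Techniques}

We begin as in~\cite{AABKLMS26}, with subsample-and-aggregate~\cite{NRS07}. Suppose $\ell$ samples suffice to reach the target error. Split the data into $k$ blocks, and from the $i$-th block learn an estimate $q_i$ with error much smaller than $1/\ell$. Then running the learner on $\ell$ samples from $q_i$ is almost the same as running it on $\ell$ samples from $p$. Each block thus yields a distribution over hypotheses, and most of these $k$ distributions are close to one another. This use of the learner at two accuracies is due to~\cite{AABKLMS26}.

The difference lies in the aggregation. Instead of drawing from each of the $k$ distributions and arranging for the draws to coincide, we sort their densities at each point, obtaining $f_{(1)}\ge\dots\ge f_{(k)}$. With $k=4r$ and $\lambda=e^{\eps/2}$, we sample in proportion to
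\[
f_{(r)}+\lambda f_{(r+1)}+\dots+\lambda^r f_{(2r)},
\]
together with a default outcome of weight $12/\delta$. Changing one block shifts the sorted list by at most one place. Hence the sum grows by at most a factor $\lambda$, apart from its first term, whose mass is at most $4$ and is small beside the default weight. This gives privacy. The last term has mass about $\lambda^r$, so the default outcome is rarely chosen.

To obtain high confidence, each block first discards the hypotheses that are far from the bulk of its own distribution. A block with a good estimate then proposes only accurate hypotheses. The sum above vanishes on any hypothesis proposed by fewer than $r$ blocks, so a few bad blocks cannot introduce an inaccurate one.

Several ingredients have precedents. The geometric weights come from the exponential mechanism~\cite{MT07}. When the $k$ distributions are point masses, our rule is a thresholded vote much like the choosing mechanism~\cite{BNS13}, which was applied to density estimation in~\cite{AAL25}. The one-place shift of order statistics is familiar from private medians~\cite{NRS07}. The test for discarding hypotheses is the standard majority-ball test, which~\cite{AABKLMS26} apply to repeated runs in their boosting stage.

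Earlier private aggregation of nearby distributions uses correlated sampling~\cite{GKM21,KKMV23,CCLNSS23}. Among these works, Cohen et al.~\cite{CCLNSS23} state their utility goal through the number of distributions that give an outcome at least a given probability, which is the same information as the sorted densities. Closer to our formula, Vyas, Kakade, and Barak~\cite{VKB23} sample from the normalized pointwise minimum of two models, for a copyright guarantee different from DP. Pointwise minima of data-dependent distributions and exponentially decaying weights also appear in recent work on private classification~\cite{PAC27}.

\subsection{AI Disclosure}
An AI model produced the proof and the text of this paper. No human verification is claimed.

\section{Preliminaries}

For measures on a measurable space $\Y$, we write $P\le Q$ if $P(B)\le Q(B)$ for all measurable $B$. A \emph{subprobability measure} has total mass at most $1$. If finite measures $P,Q$ have densities $f,g$ with respect to $\nu$, we put $\|P-Q\|=\int|f-g|\,d\nu$. For probability measures this equals $2\TV(P,Q)$. We use two basic properties of $\TV$: it satisfies $\TV(q^\ell,p^\ell)\le\ell\TV(q,p)$, and it cannot increase when the same randomized map is applied to both distributions.

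\begin{definition}[Differential privacy~\cite{DMNS06,DKMMN06}]
Two tuples are \emph{neighbors} if they differ in at most one coordinate. A randomized algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(S)\in B]\le e^\eps\Pr[M(S')\in B]+\delta$ for all neighbors $S,S'$ and all measurable $B$.
\end{definition}

As usual, $\Delta(\X)$ carries the $\sigma$-algebra generated by the maps $q\mapsto q(B)$, and algorithms are Markov kernels, meaning that their output probabilities are measurable functions of the input. Appendix~\ref{app:meas} contains the routine check that our constructions are measurable.

\section{Order Statistics}

\begin{definition}[Order statistics of measures]
Let $\bP=(P_1,\dots,P_k)$ be subprobability measures on $\Y$, with densities $f_1,\dots,f_k$ with respect to a finite measure $\nu$. For each $y\in\Y$, let $f_{(1)}(y)\ge\dots\ge f_{(k)}(y)$ be the numbers $f_i(y)$ in sorted order. Define $P_{(j)}$ to be the measure with $\nu$-density $f_{(j)}$.
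\end{definition}

By the Radon--Nikodym theorem, $\nu_0=\sum_iP_i$ is a valid choice of $\nu$. Any other valid $\nu$ dominates $\nu_0$, and passing from $\nu_0$ to $\nu$ multiplies every $f_i$, hence every $f_{(j)}$, by the same nonnegative function $d\nu_0/d\nu$. Thus $P_{(j)}$ does not depend on $\nu$, and in each argument we may take $\nu$ to be the sum of the finitely many measures involved.

\begin{lemma}\label{lem:order}
The order statistics have the following properties.
\begin{enumerate}[label=\textup{(O\arabic*)}]
\item \emph{(Mass.)} $P_{(j)}(\Y)\le k/j$.
\item \emph{(Interlacing.)} If $\bP$ and $\bP'$ are neighbors, then $P_{(j+1)}\le P'_{(j)}$ for $1\le j<k$.
\item \emph{(Robustness.)} Let $k=4r$ and $r\le j\le2r$, and let $J\subseteq[k]$ have size at least $7k/8$. If $P$ is a finite measure with $\|P_i-P\|\le\theta$ for all $i\in J$, then $\|P_{(j)}-P\|\le8\theta$. If $P_i(B)=0$ for all $i\in J$, then $P_{(j)}(B)=0$.
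\end{enumerate}
\end{lemma}

\begin{proof}
For (O1), integrate $jf_{(j)}\le\sum_if_i$.

For (O2), at each point at least $j+1$ of the $f_i$ are $\ge f_{(j+1)}$. At least $j$ of these are unchanged in $\bP'$, so $f'_{(j)}\ge f_{(j+1)}$.

For (O3), let $f$ be the density of $P$. At each point, at least $r$ indices have $f_i\ge f_{(j)}$, and at least $r$ have $f_i\le f_{(j)}$. Take the first group if $f_{(j)}\ge f$, and the second otherwise. Every index in that group has $|f_i-f|\ge|f_{(j)}-f|$, and at most $k/8=r/2$ of them lie outside $J$. Therefore
\[
|f_{(j)}-f|\le\frac2r\sum_{i\in J}|f_i-f|.
\]
Integrating over $\Y$ gives the first claim, as $|J|\le4r$. Taking $P=0$ and integrating over $B$ gives the second.
\end{proof}

\section{Private Aggregation}

Fix $\eps,\delta\in(0,1)$, an integer $r\ge1$, and a unit point mass $D$ on $\Y$ that does not depend on the data. Put $k=4r$ and $\lambda=e^{\eps/2}<2$.

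\begin{algorithm}[H]
\caption{\textsc{Aggregate}}\label{alg:agg}
\begin{algorithmic}[1]
\Require Subprobability measures $\bP=(P_1,\dots,P_k)$ on $\Y$.
\State $\displaystyle\mu\gets\frac{12}{\delta}D+\sum_{j=0}^{r}\lambda^jP_{(r+j)}$
\State \Return a sample from $\mu/\mu(\Y)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Privacy of \textsc{Aggregate}]\label{prop:privacy}
\textsc{Aggregate} is $(\eps,\delta)$-DP as a function of $\bP$.
\end{proposition}

\begin{proof}
Let neighbors $\bP,\bP'$ give measures $\mu,\mu'$ of total masses $N,N'$. By (O2), for $1\le j\le r$ the term $\lambda^jP_{(r+j)}$ of $\mu$ is at most $\lambda$ times the term $\lambda^{j-1}P'_{(r+j-1)}$ of $\mu'$. Hence $\mu\le\lambda\mu'+P_{(r)}$, and (O1) gives $\mu(B)\le\lambda\mu'(B)+4$ for every $B$. By symmetry, $N'\le\lambda N+4$. Writing $x=\mu'(B)/N'\le1$, we get
\[
\mu(B)\le\lambda xN'+4\le\lambda^2xN+4\lambda+4\le e^\eps xN+12.
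\]
Since $N\ge12/\delta$, it follows that $\mu(B)/N\le e^\eps x+\delta$.
\end{proof}

\begin{proposition}[Utility of \textsc{Aggregate}]\label{prop:utility}
Let $P$ be a probability measure and $B$ a measurable set. If at least $7k/8$ indices satisfy both $\|P_i-P\|\le1/16$ and $P_i(B)=0$, then the output lies in $B$ with probability at most $24\lambda^{-r}/\delta$.
\end{proposition}

\begin{proof}
By (O3), $\mu(B)\le12/\delta$ and $\|P_{(2r)}-P\|\le1/2$. The latter gives $\mu(\Y)\ge\lambda^rP_{(2r)}(\Y)\ge\lambda^r/2$.
\end{proof}

\section{Main Algorithm and Reduction}

Let $L$ learn $\Q$ with sample complexity $m$. Given $\alpha,\beta,\eps,\delta\in(0,1)$, set
\[
\ell=m\left(\frac\alpha3,\frac1{32}\right),\qquad
b=m\left(\frac1{512\ell},\frac1{16}\right),\qquad
r=\left\lceil\frac{32}{\eps}\ln\frac4{\beta\delta}\right\rceil,\qquad k=4r.
\]
This choice of $r$ ensures that
\begin{equation}\label{eq:small}
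e^{-k/128}\le\frac\beta4
\qquad\text{and}\qquad
\frac{24}{\delta}\lambda^{-r}\le\frac{24}{\delta}\left(\frac{\beta\delta}{4}\right)^{16}\le\frac\beta4.
\end{equation}

We aggregate on the space of hypotheses $\Y=\Delta(\X)$. For any $q\in\Delta(\X)$, let $R_q$ be the law of $L(Z)$ for $Z\sim q^\ell$, which is a probability measure on $\Y$. Define its \emph{core} $C_q$ and its \emph{trimmed} version $T_q$ by
\[
C_q=\left\{h\in\Y:\ \Pr_{h'\sim R_q}\left[\TV(h,h')<\tfrac{2\alpha}3\right]>\tfrac12\right\},
\qquad T_q(B)=R_q(B\cap C_q).
\]
Then $T_q$ is a subprobability measure, possibly zero, determined by $q$.

\begin{algorithm}[H]
\caption{\textsc{PrivateLearner}}\label{alg:learner}
\begin{algorithmic}[1]
\Require Dataset $S\in\X^{kb}$.
\State Split $S$ into consecutive blocks $S_1,\dots,S_k$ of size $b$.
\State Compute $q_i\gets L(S_i)$ for each $i\in[k]$, with independent randomness.
\State \Return $\hat q\gets\textsc{Aggregate}(T_{q_1},\dots,T_{q_k})$.
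\end{algorithmic}
\end{algorithm}

\begin{lemma}[Trimming]\label{lem:trim}
If $p\in\Q$ and $\TV(q,p)\le1/(512\ell)$, then $\|T_q-R_p\|\le1/16$, and $T_q$ gives zero mass to $\{h:\TV(h,p)\ge\alpha\}$.
\end{lemma}

\begin{proof}
Let $G=\{h:\TV(h,p)<\alpha/3\}$. The choice of $\ell$ gives $R_p(G)\ge31/32$, and $\TV(R_q,R_p)\le\TV(q^\ell,p^\ell)\le1/512$. So $R_q(G)\ge1-17/512>1/2$. Any two members of $G$ are at distance less than $2\alpha/3$, so $G\subseteq C_q$. Thus
\[
\|T_q-R_p\|\le R_q(\Y\setminus C_q)+\|R_q-R_p\|\le\frac{17}{512}+\frac2{512}<\frac1{16}.
\]
If $h\in C_q$, then $G$ and $\{h':\TV(h,h')<2\alpha/3\}$ both have $R_q$-mass above $1/2$. They therefore intersect, and $\TV(h,p)<\alpha$ by the triangle inequality.
\end{proof}

\begin{theorem}[Main Reduction]\label{thm:main}
\textsc{PrivateLearner} is $(\eps,\delta)$-DP and uses
\[
n=kb=4\left\lceil\frac{32}{\eps}\ln\frac4{\beta\delta}\right\rceil
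m\left(\frac{1}{512\,m(\alpha/3,1/32)},\frac1{16}\right)
\]
samples. If $p\in\Q$ and $S\sim p^n$, then $\Pr[\TV(\hat q,p)\ge\alpha]\le\beta$.
\end{theorem}

\begin{proof}
\textbf{Privacy.} Neighboring datasets differ in at most one block. Run the two executions with the same $q_i$ on every other block. The inputs to \textsc{Aggregate} are then always neighbors. Apply Proposition~\ref{prop:privacy} and average over the outputs of $L$.

\textbf{Utility.} Let $J=\{i:\TV(q_i,p)\le1/(512\ell)\}$. By the choice of $b$, each index lies in $J$ with probability at least $15/16$, independently of the others. Hoeffding's inequality gives $\Pr[|J|<7k/8]\le e^{-2k/16^2}=e^{-k/128}$. When $|J|\ge7k/8$, Lemma~\ref{lem:trim} shows that Proposition~\ref{prop:utility} applies with $P=R_p$ and $B=\{h:\TV(h,p)\ge\alpha\}$. By~\eqref{eq:small},
\[
\Pr[\TV(\hat q,p)\ge\alpha]\le e^{-k/128}+\frac{24}{\delta}\lambda^{-r}\le\beta.\qedhere
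\]
\end{proof}

\begin{remark}
The learners used at sample sizes $b$ and $\ell$ may be different, so $m$ can be taken to be the pointwise least sample complexity over all learners. Surplus samples can be ignored. As in~\cite{AABKLMS26}, the algorithm receives $\alpha$ and $\beta$ as parameters. To get a single private learner in the sense of Definition~\ref{def:learn}, on $n$ samples use $\alpha=\beta=1/t$ for the largest $t\in\{2,\dots,n\}$ for which $n$ samples suffice in Theorem~\ref{thm:main}, and return a fixed distribution if there is no such $t$.
\end{remark}

\appendix

\section{Measurability Details}\label{app:meas}

Call a family of finite measures $(P^s)_s$ a \emph{kernel} if $s\mapsto P^s(B)$ is measurable for every measurable $B$. Recall that integrating a nonnegative, jointly measurable function against a kernel gives a measurable function of the remaining variables.

\paragraph{Trimming.}
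The $\sigma$-algebra of $\X$ is generated by a countable algebra $\mathcal A$. The supremum defining $\TV$ may be taken over $\mathcal A$, so $\TV$ is jointly measurable. The family $(R_q)_q$ is a kernel, being the composition of the kernels $q\mapsto q^\ell$ and $L$. Hence $\{(q,h):h\in C_q\}$ is measurable, and $(T_q)_q$ is a kernel.

\paragraph{Sorting.}
The maps $h\mapsto h(B)$ with $B\in\mathcal A$ generate the $\sigma$-algebra of $\Y=\Delta(\X)$, which is therefore countably generated. The same holds for $\Y=\X^\ell$. Choose successively finer finite partitions $\Pi_1,\Pi_2,\dots$ that generate it, and let $\Pi_t(y)$ be the cell containing $y$. Given subprobability kernels $P_1^s,\dots,P_k^s$, put $\nu^s=\sum_iP_i^s$ and, following Doob's classical construction,
\[
f_i(s,y)=\limsup_{t\to\infty}\frac{P_i^s(\Pi_t(y))}{\nu^s(\Pi_t(y))}\in[0,1],\qquad\text{with }0/0=0.
\]
This function is jointly measurable. For fixed $s$, the ratios are the conditional expectations of $dP_i^s/d\nu^s$ given $\Pi_t$, so by martingale convergence $f_i(s,\cdot)$ is a density of $P_i^s$. Sorting is continuous on $\mathbb R^k$, so $P^s_{(j)}(B)=\int_Bf_{(j)}(s,y)\,\nu^s(dy)$ is measurable in $s$. Taking $s=(q_1,\dots,q_k)$ shows that $\mu/\mu(\Y)$ is a Markov kernel, and hence so is \textsc{PrivateLearner}.

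\section{Private Synthetic Data Sampler}\label{app:sampler}

This appendix is not needed for Theorem~\ref{thm:main}. It recovers the sampling theorem of~\cite{AABKLMS26}.

\begin{theorem}
Let $L$ learn $\Q$ with sample complexity $m$. For every integer $\ell\ge1$ and all $\beta,\eps,\delta\in(0,1)$, there is an $(\eps,\delta)$-DP algorithm $M:\X^n\to\X^\ell$ with
\[
n=O\left(m\left(\frac{\beta}{64\ell},\frac1{16}\right)\frac1\eps\log\frac4{\beta\delta}\right)
\]
such that, for $p\in\Q$ and $S\sim p^n$, the law of $M(S)$ is within $\TV$ distance $3\beta/4$ of $p^\ell$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:learner} with the same $r$ and $k$, but with $b=m(\beta/(64\ell),1/16)$, $\Y=\X^\ell$, and $P_i=q_i^\ell$ in place of $T_{q_i}$. The proof of privacy is unchanged.

By Hoeffding's inequality and~\eqref{eq:small}, with probability at least $1-\beta/4$ there are at least $7k/8$ indices with $\|P_i-p^\ell\|\le\beta/32$. On this event, (O3) gives $\|P_{(r+j)}-p^\ell\|\le\beta/4$ for $0\le j\le r$. So $\sigma=\mu/\sum_{j=0}^r\lambda^j$ satisfies
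\[
\|\sigma-p^\ell\|\le\frac\beta4+\frac{12}{\delta}\lambda^{-r}\le\frac\beta2.
\]
Normalizing $\sigma$ moves it by $|\sigma(\Y)-1|\le\beta/2$ in norm. Hence $\|\mu/\mu(\Y)-p^\ell\|\le\beta$, which is a $\TV$ distance of at most $\beta/2$. Averaging over the $q_i$, the exceptional event adds at most $\beta/4$.
\end{proof}

\end{document}
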